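# A Short Proof of Consistency for Root Selection in Univariate Normal Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The likelihood of a normal mixture with unequal variances is unbounded, and its likelihood equation may have many roots. Seo and Kim proposed to rank the roots after deleting a few influential terms from the log likelihood. Their consistency argument rests on a long theorem of Tanaka and Takemura about constrained maximum likelihood. In this article we give a short direct proof in the setting of their theorem, namely independent observations from a univariate normal mixture with a known number of distinct components. We first show that, almost surely for large sample size $n$, no root has a standard deviation below $n^{-5}$. We then bound the deleted likelihood on the whole parameter space by one integration by parts. The proof covers every rule that deletes $o(n/\log n)$ terms, and it needs neither of the two extra conditions previously imposed on the score-based rule.

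*Key words:* Consistency, Deleted likelihood, Hellinger distance, Normal mixture, Root selection.

## 1. Introduction

Fitting a finite normal mixture by likelihood usually ends with a choice, because different starting values lead to different solutions. Some sequence of local maximizers is consistent [10], but this fact does not tell us which solution to report. Two kinds of solution make the choice difficult.

The first kind is singular: a component collapses onto an observation and the likelihood diverges [6]. Hathaway [5] prevented this by bounding the ratios of the scale parameters. Tanaka and Takemura [13] bounded the scales themselves below by $C\exp(-n^d)$, $0<d<1$, and proved strong consistency for a wide class of location-scale mixtures. Chen et al. [4] penalized small variances instead, and Chen [3] gave a streamlined account of that approach. The proofs in [4, 13] divide the parameter space according to which scales are small and then treat the pieces separately.

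The second kind is spurious: a true root of the likelihood equation in which a narrow component fits a few observations. Building on Seo and Lindsay [12], Seo and Kim [11] proposed to compare roots after removing the $k$ observations with the largest likelihood terms, or with the largest scores. A gradient-based variant appears in [7].

The main theorem of [11], made up of its Theorems 2 and 3 and Proposition 1, states that both selection rules are strongly consistent for univariate normal mixtures when $k=1$. The argument starts from the theorem of [13], compares each rule with the constrained estimator, and appeals to Wald [16]. A last step excludes roots that violate the constraint. For the score-based rule, deletion is limited to a bounded interval, and every local maximizer is assumed to have a component in a fixed compact set.

In this article we prove the theorem from two deterministic inequalities. One bounds the scales at any root from below. The other bounds the deleted likelihood from above, regardless of which terms are deleted. The proof uses no partition or covering of the parameter space and no earlier consistency theorem. Its only probabilistic tools are the strong law of large numbers, the Borel–Cantelli lemma, and the Markov and Dvoretzky–Kiefer–Wolfowitz inequalities. The normal case of the theorem of [13] comes out as a special case.

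Several ingredients are borrowed. The plan of excluding small scales through the likelihood equation is from [11], and the exponential decay of the weights near a collapsing component was exploited by Biernacki and Chrétien [2]. Counting the observations under a narrow component is central to [4, 13]. Adding a constant inside the logarithm and compactifying the parameters both appear in [13], the latter device going back to [6]. The integration by parts is Koksma's inequality [8], and the passage to Hellinger distance is standard [15]. Our contribution is the explicit bound at the roots and the way these ingredients are combined.

Section 2 gives two examples that motivate the inequalities, and Section 3 defines the selection criteria. Section 4 states the theorem and its three lemmas. Section 5 discusses the scope of the result. The Appendix contains all proofs.

## 2. Motivating examples

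The examples below are not used in the proofs. In both, the sample $X_1,\dots,X_n$ has no ties.

**Example 1.** Consider the equal-weight mixture of $N(X_1,s^2)$ and $N(0,1)$. As $s\to0$ with the sample fixed, only the likelihood term of $X_1$ diverges, and the log likelihood is $\log(1/s)+O(1)$. A very narrow component thus collects the gain $\log(1/s)$ only once. Moreover, the derivative of the log likelihood with respect to $\log s$ tends to $-1$, so the mixture is not a root for small $s$. Lemmas 1 and 2 are uniform versions of these observations.

**Example 2.** For nonrandom $\mu$ and $\sigma$, and a bounded sampling density, the event $\min_i|X_i-\mu|<\sigma$ has probability $O(n\sigma)$. For $\mu=X_1$ it has probability one, however small $\sigma$ is. The proof of Proposition 1 in [11, Appendix A.4] applies the nonrandom calculation to the parameters of a root. Those parameters depend on the sample, so a further argument is needed. Components of roots can indeed follow local features of the data: Améndola et al. [1] construct samples made of close pairs in which every pair gives rise to a root. We therefore work with the smallest gap in the sample, which controls all locations at once.

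## 3. $k$-deleted likelihood criteria

Write $\phi$ for the standard normal density, and put
$$
f(x;\theta)=\sum_{j=1}^m p_j\phi_j(x),\qquad \phi_j(x)=\frac1{\sigma_j}\,\phi\Big(\frac{x-\mu_j}{\sigma_j}\Big).
$$
The parameter space is
$$
\Gamma=\Big\{\theta=(\mu_j,\sigma_j,p_j)_{j=1}^m:\ \mu_j\in\mathbb R,\ \sigma_j>0,\ p_j>0,\ \sum_jp_j=1\Big\}.
$$
As in [11], singular solutions are not points of $\Gamma$. Let $\sigma_{\min}(\theta)=\min_j\sigma_j$. For fixed $C>0$ and $0<d<1$, the constrained space of [11, 13] is
$$
\Gamma_n=\{\theta\in\Gamma:\ \sigma_{\min}(\theta)\ge C\exp(-n^d)\}.
$$

The log likelihood is $\ell(\theta)=\sum_{i=1}^n\log f(X_i;\theta)$. A *root* is a point of $\Gamma$ at which the gradient of $\ell$ in the $3m-1$ free parameters vanishes. Let $R_n$ be the set of roots, and let $S_n\subset R_n$ be the set of local maximizers of $\ell$ on $\Gamma$.

A *deletion rule* assigns to each $\theta$ a set $I_n(\theta)\subset\{1,\dots,n\}$ of at most $k$ indices. This set may depend on the data in any way. The corresponding $k$-deleted log likelihood is
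$$
\ell_{-k}(\theta)=\sum_{i\notin I_n(\theta)}\log f(X_i;\theta). \tag{3.1}
$$
The likelihood-based rule of [11] deletes the $k$ largest terms. The score-based rule deletes the $k$ observations with the largest values of $\|\nabla_\theta\log f(X_i;\theta)\|$, either among all observations or among those with $|X_i|\le M$.

Given a set $Q_n$ of candidates, a *$k$-deleted maximum likelihood estimator* (MLE) over $Q_n$ is any sequence with
$$
\hat\theta_n\in Q_n,\qquad \ell_{-k}(\hat\theta_n)\ge\sup_{\theta\in Q_n}\ell_{-k}(\theta)-o(n). \tag{3.2}
$$
Exact maximizers, such as the estimators $\mathrm{MLE}^L_{-k}$ and $\mathrm{MLE}^S_{-k}$ of [11], satisfy (3.2). The tolerance spares us from assuming that $Q_n$ is finite or that the supremum is attained.

## 4. Consistency of $k$-deleted maximum likelihood estimators

Throughout, $X_1,X_2,\dots$ are independent with density $f_0=f(\cdot\,;\theta_0)$, where $\theta_0\in\Gamma$ has $m$ distinct pairs $(\mu_{0j},\sigma_{0j})$. This says that $m$ is correctly specified, as is assumed in [11, 13]. We write $\theta_n\to\theta_0$ *up to labels* if the distance from $\theta_n$ to the set of the $m!$ relabellings of $\theta_0$ tends to zero.

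**Theorem 1.** *In this setting, let $k=k_n=o(n/\log n)$. With probability one, the following statements hold.*

*(a) For all large $n$, every root has $\sigma_{\min}>n^{-5}$. In particular, $R_n\subset\Gamma_n$ for all large $n$.*

*(b) Take any deletion rule and any candidate sets with*
$$
S_n\cap\Gamma_n\ \subset\ Q_n\ \subset\ R_n\cup\Gamma_n. \tag{4.1}
$$
*Then, for all large $n$, $Q_n$ is nonempty and $\ell_{-k}$ is bounded above on $Q_n$. Every $k$-deleted MLE over $Q_n$ converges to $\theta_0$ up to labels.*

**Proof.** Given in Appendix A.4.

The choices $Q_n=S_n$ and $Q_n=R_n$ give consistency on the whole parameter space. Theorems 2 and 3 of [11] concern $k=1$ and the local maximizers in $\Gamma_n$. That set satisfies (4.1) whether or not constrained local maximizers on the boundary of $\Gamma_n$ are counted. Part (a) gives the conclusion of Proposition 1 of [11]. Finally, $Q_n=\Gamma_n$ with $k=0$ gives the theorem of [13] for normal components.

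The proof uses two properties of the sample. Let $F_n$ and $F_0$ be the empirical and true distribution functions. Almost surely, for all large $n$,
$$
n^{-4}\le|X_i-X_{i'}|\le n\quad(1\le i<i'\le n),\qquad\quad \sup_x|F_n(x)-F_0(x)|\le n^{-1/3}. \tag{4.2}
$$
Indeed, by a union bound and Markov's inequality, the first property fails with probability at most
$$
\binom n2 n^{-4}\Big\{2\sup_xf_0(x)+E(X_1-X_2)^4\Big\}=O(n^{-2}).
$$
The Dvoretzky–Kiefer–Wolfowitz inequality [9] states that $P(\sup_x|F_n(x)-F_0(x)|>t)\le2e^{-2nt^2}$ for all $t>0$. So the second property fails with probability at most $2\exp(-2n^{1/3})$. Both bounds are summable, and the Borel–Cantelli lemma applies.

The three lemmas below are deterministic. The first holds because, at a root, each component has the mean and variance of a reweighted sample.

**Lemma 1.** *If (4.2) holds and $n\ge25$, then every root has $\sigma_{\min}>n^{-5}$.*

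**Proof.** Given in Appendix A.1.

For the second lemma, define
$$
L_0=\int f_0\log f_0,\qquad H^2(\theta)=\int\Big(\sqrt{f(\cdot\,;\theta)}-\sqrt{f_0}\Big)^2 .
$$
Both $L_0$ and $\int\sqrt{f_0}$ are finite, since $f_0$ has Gaussian tails and $|\log f_0(x)|=O(1+x^2)$. Write $\log^+u=\max(\log u,0)$.

**Lemma 2.** *If (4.2) holds, then for every $\theta\in\Gamma$ and every deletion rule,*
$$
\frac1n\,\ell_{-k}(\theta)\le L_0-H^2(\theta)+\frac mn\log^+\frac1{\sigma_{\min}(\theta)}+\varepsilon_n, \tag{4.3}
$$
*where*
$$
\varepsilon_n=\frac{(k+m)\log n}{n}+\frac{2m\log(1+n^5)}{n^{1/3}}+\frac2{\sqrt n}\int\sqrt{f_0}.
$$

**Proof.** Given in Appendix A.2.

When $k=o(n/\log n)$, the last two terms of (4.3) tend to zero uniformly on $\Gamma_n$. A point of $\Gamma_n$ can therefore compete with $\theta_0$ only if its density is close to $f_0$. The last lemma is the usual passage from densities to parameters.

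**Lemma 3.** *If $\theta_n\in\Gamma$ and $H^2(\theta_n)\to0$, then $\theta_n\to\theta_0$ up to labels.*

**Proof.** Given in Appendix A.3.

## 5. Discussion

The proof never asks which observations are deleted. Once $1/n$ is added to the density, every log likelihood term is at least $-\log n$, so deleting a term gains at most $\log n$. This is why the two rules of [11] need no separate treatment, and why the bound $M$ and Assumption 1 of that paper can be dropped.

The case $k=0$ shows that the local maximizer with the highest ordinary likelihood is also consistent. Consistency alone therefore does not distinguish between deletion rules. The reason to delete is the finite-sample improvement reported in [11], which Theorem 1 does not address.

Like the theorem of [11], our result concerns univariate normal components, a correctly specified $m$, and a candidate set containing all local maximizers in $\Gamma_n$. The last requirement is used only to ensure that $Q_n$ contains the point $\theta_n^*$ of Appendix A.4, so any collection of roots that contains this point will do. Extensions to multivariate and non-normal mixtures are mentioned without proof in [11], and we do not claim them here.

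## APPENDIX: PROOFS

### A.1. Proof of Lemma 1

Let $\theta$ be a root, and put
$$
z_{ij}=\frac{X_i-\mu_j}{\sigma_j},\qquad a_{ij}=\frac{\phi_j(X_i)}{nf(X_i;\theta)}>0,\qquad\text{so that}\quad\sum_jp_ja_{ij}=\frac1n .
$$
The likelihood equations for the mixing weights say that $\sum_ia_{ij}$ does not depend on $j$. By the last identity, the common value is $1$. Together with the equations for $\mu_j$ and $\sigma_j$, this gives
$$
\sum_ia_{ij}=1,\qquad\sum_ia_{ij}z_{ij}=0,\qquad\sum_ia_{ij}z_{ij}^2=1. \tag{A.1}
$$
Thus the distribution with mass $a_{ij}$ at $X_i$ has mean $\mu_j$ and variance $\sigma_j^2$. The sample has range at most $n$, so $\sigma_j\le n$ for all $j$.

For each $i$, the identity $\sum_jp_ja_{ij}=1/n$ provides an index $l$ with $a_{il}\ge1/n$. By (A.1), $a_{il}\le1$ and $z_{il}^2\le n$. Hence, for every $j$,
$$
a_{ij}\le\frac{a_{ij}}{a_{il}}=\frac{\sigma_l}{\sigma_j}\,e^{(z_{il}^2-z_{ij}^2)/2}\le\frac n{\sigma_j}\,e^{(n-z_{ij}^2)/2}. \tag{A.2}
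$$

Now fix $j$, write $\sigma_j=n^{-4}/t$, and let $X_r$ be an observation nearest to $\mu_j$. For $i\ne r$ we have $|X_i-\mu_j|\ge|X_i-X_r|/2\ge n^{-4}/2$, that is, $|z_{ij}|\ge t/2$. A variance is at most the second moment about any point, so (A.2) gives
$$
\sigma_j^2\le\sum_{i\ne r}a_{ij}(X_i-X_r)^2\le\frac{n^4}{\sigma_j}\,e^{n/2-t^2/8}.
$$
Taking logarithms,
$$
\frac{t^2}8-3\log t\le\frac n2+16\log n .
$$
The left side increases for $t\ge4$, and for $n\ge25$ the inequality fails at $t=n$. Therefore $t<n$, which means $\sigma_j>n^{-5}$. ∎

### A.2. Proof of Lemma 2

Write $f=f(\cdot\,;\theta)$ and define
$$
g(x)=\log\big(n^{-1}+\min\{f(x),n^4\}\big)\ \ge\ -\log n .
$$

*Replacing $\log f$ by $g$.* Since $|z|\phi(z)\le1/2$, we have $|x-\mu_j|\,\phi_j(x)\le1/2$. So $f(x)>n^4$ forces $|x-\mu_j|<n^{-4}/2$ for some $j$. By (4.2), this happens for at most $m$ observations. At these observations we use $\log f\le\log^+(1/\sigma_{\min})$, and at all others $\log f\le g$. Adding the nonnegative quantity $g(X_i)+\log n$ for each index that is exceptional or deleted gives
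$$
\ell_{-k}(\theta)\le\sum_{i=1}^ng(X_i)+(k+m)\log n+m\log^+\frac1{\sigma_{\min}}. \tag{A.3}
$$

*Replacing the sum by an integral.* The function $g$ is Lipschitz, and $g'=0$ almost everywhere on $\{f\ge n^4\}$. Put $q_j=p_j\phi_j\le f$. Each $q_j$ is monotone on either side of $\mu_j$, so the substitution $u=q_j(x)$ on each side yields
$$
\int|g'|\le\sum_{j=1}^m\int_{\{q_j<n^4\}}\frac{|q_j'|}{n^{-1}+q_j}\le2m\int_0^{n^4}\frac{du}{n^{-1}+u}=2m\log(1+n^5).
$$
Integration by parts and (4.2) now give
$$
\frac1n\sum_{i=1}^ng(X_i)-\int gf_0=\int(F_0-F_n)\,g'\le\frac{2m\log(1+n^5)}{n^{1/3}}. \tag{A.4}
$$

*Bounding the integral.* We use $\log u\le2(\sqrt u-1)$, then $\sqrt{f+n^{-1}}\le\sqrt f+n^{-1/2}$ and $H^2(\theta)=2-2\int\sqrt{ff_0}$:
$$
\int gf_0-L_0\le\int f_0\log\frac{f+n^{-1}}{f_0}\le2\int\sqrt{(f+n^{-1})f_0}-2\le-H^2(\theta)+\frac2{\sqrt n}\int\sqrt{f_0}. \tag{A.5}
$$
Combining (A.3), (A.4) and (A.5) proves (4.3). ∎

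### A.3. Proof of Lemma 3

By compactness, it suffices to consider a subsequence along which every $(\mu_j,\sigma_j,p_j)$ converges in $[-\infty,\infty]\times[0,\infty]\times[0,1]$, and to show that the limit is a relabelling of $\theta_0$.

If the limit of $(\mu_j,\sigma_j)$ lies outside $\mathbb R\times(0,\infty)$, then $\phi_j(x)\to0$ for every $x\ne\lim\mu_j$. This is clear when $\sigma_j\to\infty$. Otherwise $z=(x-\mu_j)/\sigma_j$ satisfies $|z|\to\infty$, and $\phi_j(x)=|z|\phi(z)/|x-\mu_j|\to0$. Hence $f(\cdot\,;\theta_n)$ converges almost everywhere to the weighted sum of the limits of the remaining components. By Fatou's lemma and continuity, this sum equals $f_0$.

Distinct normal densities are linearly independent [14]: in a combination with nonzero coefficients, the term with the largest $\sigma$, and among those the largest $\mu$, dominates as $x\to+\infty$. So each of the $m$ distinct components of $f_0$ occurs among the at most $m$ remaining limits. Each therefore occurs exactly once, and with its true weight. ∎

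### A.4. Proof of Theorem 1

Fix an outcome for which (4.2) holds for all large $n$ and $\ell(\theta_0)/n\to L_0$. By Section 4 and the strong law, such outcomes have probability one. Part (a) follows from Lemma 1, because $n^{-5}\ge C\exp(-n^d)$ for large $n$.

On $\Gamma_n$ we have $\log^+(1/\sigma_{\min})=O(n^d)=o(n)$, and $\varepsilon_n\to0$. Lemmas 2 and 3 therefore show that, for any deletion rule,
$$
\theta_n\in\Gamma_n\ \text{ and }\ \ell_{-k}(\theta_n)\ge nL_0-o(n)\quad\Longrightarrow\quad\theta_n\to\theta_0\ \text{ up to labels}. \tag{A.6}
$$

It remains to find one good candidate. Let $B\subset\Gamma$ be a compact neighborhood of $\theta_0$ that contains no other relabelling of $\theta_0$, and let $\theta_n^*$ maximize $\ell$ over $B$. Then $\ell(\theta_n^*)\ge\ell(\theta_0)$, and $B\subset\Gamma_n$ for large $n$. Applying (A.6) with nothing deleted gives $\theta_n^*\to\theta_0$. For large $n$, the point $\theta_n^*$ is thus interior to $B$ relative to $\Gamma$, and so $\theta_n^*\in S_n\cap\Gamma_n\subset Q_n$.

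By (a) and (4.1), $Q_n\subset\Gamma_n$ for large $n$, so $\ell_{-k}$ is bounded above on $Q_n$ by (4.3). Choose $b\ge1$ with $f(x;\theta)\le b$ on $\mathbb R\times B$. Any sequence satisfying (3.2) then has
$$
\ell_{-k}(\hat\theta_n)\ge\ell_{-k}(\theta_n^*)-o(n)\ge\ell(\theta_0)-k\log b-o(n)=nL_0-o(n).
$$
By (A.6), $\hat\theta_n\to\theta_0$ up to labels. ∎
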